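# Hardness of Approximate Inference in Associative Hierarchical Networks with a Growing Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Associative hierarchical networks extend the Potts model with layers of auxiliary variables, and are minimised in practice by graph cut moves. Russell, Ladický, Kohli and Torr stated a bound of 4 for these moves, whatever the size of the cliques. We ask which bounds are attainable when costs are non-negative and the terms within each layer have the Potts-like form used by their range expansion algorithm.

With $k\ge3$ labels, we show that the worst case ratio of range expansion is exactly $k-1$, at any depth. The bound of 4 therefore fails from six labels onwards. Our main result is a lower bound for all algorithms. There is an absolute constant $c_0>0$ such that, unless NP has quasi-polynomial time algorithms, no polynomial time algorithm has bound $k-1-1/k$ on two-layer networks with $N$ variables and $k=\lfloor(\log N)^{c_0}\rfloor$ labels. Under this assumption, inference cannot be approximated within a power of $\log N$, and range expansion is optimal on these networks up to an additive $1/k$. Earlier hardness results apply to a fixed number of labels.

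## 1 INTRODUCTION

Graph cuts owe much of their popularity in computer vision to the fact that they are both fast and bounded. For the pairwise Potts model, $\alpha$-expansion finds a labelling whose cost is at most twice the minimum, however many variables and labels there are (Boykov et al., 2001). It is natural to hope for a similar guarantee when the model encourages whole segments of an image to share a label.

Associative hierarchical networks (AHNs) express such preferences at several scales (Ladický et al., 2009). Russell et al. (2010) developed inference for them. They rewrote the energy using metric pairwise terms, stated a bound of 4 for $\alpha$-expansion, and introduced a stronger *range expansion* move which was to inherit this bound.

In this paper we study how good a bound can be. We consider AHNs with $k$ labels and non-negative costs, whose within-layer terms have the form that range expansion requires. At any local minimum $\mathbf x$ of range expansion we prove

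$$E(\mathbf x)\le (k-1)\min_{\mathbf z}E(\mathbf z), \tag{1}$$

and we give a network with one clique on which the factor is tight. The bound of 4 is thus incorrect.

The harder question is whether a different algorithm can improve on (1). For fixed $k$, known results make this NP-hard (see section 4). They do not give a rate at which the difficulty grows with the number $N$ of variables. For instance, they leave open a bound of $O(\log\log N)$ that holds for every number of labels.

Our main result is a reduction from 3SAT that produces a gap of $k-1-\varepsilon$, and which maps a formula of size $n$ to a network of size

$$n^{\operatorname{poly}(k/\varepsilon)}. \tag{2}$$

As the exponent is polynomial, $k$ may grow as a small power of $\log N$. Unless NP has quasi-polynomial time algorithms, the factor in (1) then cannot be lowered even by $1/k$, and no bound of the form $(\log N)^{o(1)}$ is possible. Two layers suffice, as does a single segmentation of the base layer. The power we obtain is small, and we make no claim of optimality for larger label sets.

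**Outline of the paper** Section 2 fixes notation, and section 3 defines the networks. Section 4 reviews earlier bounds and finds the exact bound of range expansion. Section 5 proves the lower bound and extends it to restricted hierarchies. Section 6 concludes.

## 2 NOTATION

We write $[m]=\{1,\dots,m\}$. The label set is $\mathcal L=[k]$ with $k\ge2$, and $L_F$ is an additional *free* label. The indicator of a statement is $\Delta(\cdot)$. Energies are denoted by $E$, their minima by $E^*$, and expectations by $\mathbb E$. An algorithm has *bound* $B$ if it always returns a labelling of energy at most $BE^*$.

Algorithms are deterministic. Quasi-polynomial time means time $2^{(\log n)^{a}}$ for some constant $a$, and QP is the corresponding class. We use $\log$ for the logarithm to base 2, and $\|\cdot\|$ for the Euclidean norm. All constants hidden by $O(\cdot)$ are absolute.

## 3 ASSOCIATIVE HIERARCHICAL NETWORKS

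**General formulation** An AHN has $N$ variables arranged in layers. Those in the base layer take values in $\mathcal L$. The others are auxiliary, and take values in $\mathcal L\cup\{L_F\}$. There are three kinds of cost, all non-negative and rational.

1. Each variable $v$ has a unary cost $\psi_v$. For auxiliary variables, $\psi_v(l)\le\psi_v(L_F)$ for all $l\in\mathcal L$.
2. An auxiliary variable $c$ pays a weight $w_{ci}$ for each child $i$ in the layer below such that $x_c\notin\{L_F,x_i\}$.
3. An edge of weight $\lambda$ within a layer costs $0$ if its ends agree, $\lambda/2$ if exactly one end is free, and $\lambda$ otherwise. In the base layer this is a Potts term.

The last two are equations (6) and (24) of Russell et al. (2010).

Say that an arc $(c,i)$ is *cut* if $x_c\notin\{L_F,x_i\}$. An edge of weight $\lambda$ costs the same as two opposite arcs of weight $\lambda/2$. Every AHN can therefore be written as

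$$E(\mathbf x)=\sum_v\psi_v(x_v)+\sum_{(c,i)}w_{ci}\,\Delta\big(x_c\notin\{L_F,x_i\}\big). \tag{3}$$

Minimising over the auxiliary variables gives a higher order energy on the base layer, with the same minimum $E^*$.

**Strict cliques** A set of base variables is *split* if they do not all take the same label. A *strict clique of weight $w$* costs $w$ when split and $0$ otherwise. This is a $P^n$ Potts potential (Kohli et al., 2007), and a special case of the Robust $P^n$ model (Kohli et al., 2008).

It is represented by one auxiliary variable, which pays $w$ for $L_F$, pays nothing for the other labels, and has an arc of weight $2w$ to each member. That variable prefers a label to $L_F$ only when all of its children take the label. Strict cliques thus satisfy the majority requirement that Russell et al. call hierarchical consistency.

## 4 INFERENCE

**Upper bounds** Gould et al. (2009) bounded expansion moves on higher order energies in terms of the clique size. For the strict $P^n$ model, Dokania and Kumar (2015) use a version in which the number of labels may replace the clique size. Chekuri and Ene (2011) studied hypergraph labelling through a convex relaxation. Mirzakhani and Vondrák (2015) obtained a bound of $k-1$ for strict cliques in which each variable has a list of permitted labels. These results do not cover general hierarchies.

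**Lower bounds** Mirzakhani and Vondrák (2015) also proved a colouring conjecture of Ene and Vondrák (2014). It follows that, under the Unique Games Conjecture, the list problem is hard to approximate within $k-1-\varepsilon$, already with cliques of size $k$. With the recent proof of that conjecture (OpenAI, 2026a), this is NP-hardness for each fixed $k$ and $\varepsilon$. It is the strongest earlier lower bound that we know of. Both the Unique Games theorem and the subsequent reduction are stated for fixed parameters, and they do not supply a size estimate such as (2).

### 4.1 THE BOUND OF RANGE EXPANSION

A range expansion on $\alpha\in\mathcal L$ moves from $\mathbf x$ to the best labelling $\mathbf y$ with $y_v\in\{x_v,L_F,\alpha\}$ for all $v$. Base variables may not become free.

Russell et al. (2010) compute this move with one graph cut. To see that this applies to (3), put $s_v=\Delta(y_v=\alpha)$ and $t_v=\Delta(y_v\in\{\alpha,L_F\})$, so that $s_v\le t_v$. The indicator that $(c,i)$ is cut equals $s_c(1-s_i)+(1-t_c)t_i$ if $x_c=x_i$, and $s_c(1-s_i)+(1-t_c)$ otherwise. Both expressions are pairwise and submodular.

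We bound the algorithm by averaging over $k$ candidate moves, in the manner of Boykov et al. (2001). Given labellings $\mathbf x$ and $\mathbf z$, define

$$y^\alpha_v=\begin{cases}\alpha&\text{if }\alpha\in\{x_v,z_v\},\\ L_F&\text{if }\alpha\notin\{x_v,z_v\}\text{ and }L_F\in\{x_v,z_v\},\\ x_v&\text{otherwise.}\end{cases} \tag{4}$$

Each $\mathbf y^\alpha$ is a candidate for the range expansion on $\alpha$ from $\mathbf x$.

**Lemma 1.** *For every energy of the form (3),*

$$\sum_{\alpha\in\mathcal L}E(\mathbf y^\alpha)\le(k-1)\big(E(\mathbf x)+E(\mathbf z)\big). \tag{5}$$

**Proof** We check each term. If $x_v=z_v$, then $y_v^\alpha=x_v$ for all $\alpha$, and the unary term satisfies (5) because $k\le2(k-1)$. If $x_v\ne z_v$, then $y^\alpha_v\in\{x_v,z_v\}$ and each of the two values occurs for some $\alpha$. Each therefore occurs at most $k-1$ times.

For an arc $(c,i)$ there are three cases.

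1. *It is cut in neither labelling.* If $y^\alpha_c=\alpha$, then $x_c=x_i=\alpha$ or $z_c=z_i=\alpha$, so $y_i^\alpha=\alpha$. If $y_c^\alpha\notin\{\alpha,L_F\}$, then neither $x_c$ nor $z_c$ is free, so $(x_i,z_i)=(x_c,z_c)$ and $y_i^\alpha=y_c^\alpha$. No $\mathbf y^\alpha$ cuts the arc.
2. *It is cut in exactly one.* Suppose that it is uncut in $\mathbf z$. If $z_c\in\mathcal L$, then $\alpha=z_c$ gives $y_c^\alpha=y_i^\alpha=\alpha$. If $z_c=L_F$, then any $\alpha\ne x_c$ gives $y^\alpha_c=L_F$. So at most $k-1$ candidates cut the arc. The same argument applies with $\mathbf x$ and $\mathbf z$ exchanged.
3. *It is cut in both.* At most $k\le2(k-1)$ candidates cut it. □

**Theorem 1.** *Every local minimum $\mathbf x$ of range expansion on an AHN (3) satisfies $E(\mathbf x)\le(k-1)E^*$. If each round takes the best of the $k$ moves, this bound is reached in polynomial time. For $k\ge3$ no smaller factor holds, even with a single strict clique.*

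**Proof** Apply Lemma 1 with $\mathbf z$ optimal. The best move $\mathbf x'$ has $E(\mathbf x')\le(1-1/k)(E(\mathbf x)+E^*)$, that is,

$$E(\mathbf x')-(k-1)E^*\le(1-1/k)\big(E(\mathbf x)-(k-1)E^*\big). \tag{6}$$

At a local minimum $E(\mathbf x')=E(\mathbf x)$, which gives the first claim. For the second, scale the costs to integers and let $E_0$ be the initial energy. After $O(k\log(2+E_0))$ rounds, the excess over $(k-1)E^*$ is an integer less than 1.

For tightness, take base variables $1,\dots,k-1$. Variable $i$ pays $0$ for label $i$, pays $1$ for label $k$, and pays $k$ for any other label. Join all of them in a strict clique of weight $1+\eta$, where $\eta>0$. Giving each variable its own label shows that $E^*\le1+\eta$.

The constant labelling $k$ has energy $k-1$. A move on $\alpha\ne k$ that changes a base variable other than $\alpha$ results in energy at least $k$. A move that changes only the base variable $\alpha$ splits the clique, and results in energy at least $k-1+\eta$. The constant labelling is therefore a local minimum, with ratio at least $(k-1)/(1+\eta)$. □

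**The bound of 4** The same labelling is a local minimum of $\alpha$-expansion and of both kinds of swap, since each introduces at most one new label into the base layer. With $k=6$ and $\eta=0.1$ its ratio exceeds $4.5$.

The reparameterisation of Russell et al. (2010) is a correct identity, but it subtracts half the weight of each arc from the parent's cost for $L_F$. The resulting unary costs can be negative, as they are in this example. The bound of Boykov et al. (2001) requires them to be non-negative.

## 5 A LOWER BOUND FOR ALL ALGORITHMS

**Theorem 2.** *There is an absolute constant $C$ with the following property. Given a 3SAT formula of size $n\ge2$, an integer $k\ge3$, and $\varepsilon$ with $1/\varepsilon$ a positive integer, one can construct an AHN with $k$ labels and a rational $\theta>0$, in time $n^{(k/\varepsilon)^C}$, such that:*

1. *if the formula is satisfiable, then $E^*\le\theta$;*
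2. *otherwise, $E^*>(k-1-\varepsilon)\theta$.*

*The network has two layers. It consists of strict cliques and base unary costs in $\{0,1\}$.*

We first build a finite metric space. For a satisfiable formula, this space carries many exchangeable Lipschitz functions whose values are usually far apart. For an unsatisfiable formula, all Lipschitz functions on it are concentrated in a suitable sense. Cliques placed on balls then force any cheap labelling to ignore most of the space. What remains is a colouring of a simplex, which must split many cliques.

**Sources of the construction** The placement of one Label Cover constraint on each pair of positions is taken from the Vertex Cover reduction of OpenAI (2026b). So are the norm defined by consistent answers, the step of changing one position's question, and the decoding of lists from Lipschitz gradients. That reduction has a table entry for every possible answer, so its size is doubly exponential in the number of positions.

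To obtain (2), we use short tables read through nearly orthogonal vectors, and we prove concentration with polynomial losses by comparing smoothed gradients. The final step uses the colouring lemma of Mirzakhani and Vondrák (2015), and is in the spirit of the symmetry gap arguments of Ene et al. (2013). We do not use the Unique Games theorem.

**Results used** We rely on four known facts.

*Label Cover* (Arora and Safra, 1998; Arora et al., 1998; Raz, 1998). An instance $\Phi$ has disjoint sets of left and right vertices, an alphabet $\Sigma$, and a list of constraints. A constraint $e$ has a left end, a right end and a map $\pi_e:\Sigma\to\Sigma$. An assignment of symbols to vertices satisfies $e$ if $\pi_e$ maps the symbol at the left end to that at the right end. Let $\operatorname{val}(\Phi)$ be the largest fraction of constraints satisfied by one assignment.

For $0<s\le1/2$, a formula of size $n$ can be mapped in time $n^{O(\log(1/s))}$ to an instance with $2\le|\Sigma|\le s^{-O(1)}$. Its value is 1 if the formula is satisfiable, and at most $s$ otherwise.

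*Colourings of the simplex* (Mirzakhani and Vondrák, 2015). Let $B_q=\{b\in\mathbb Z_{\ge0}^k:\sum_lb_l=q\}$, and let $\delta_l$ be the $l$th unit vector. Suppose that $q\ge2$ and that $\chi:B_q\to\mathcal L$ satisfies $b_{\chi(b)}>0$ for every $b$. Then, for uniform $\beta\in B_{q-1}$,

$$\Pr\big[\chi(\beta+\delta_1),\dots,\chi(\beta+\delta_k)\text{ are not all equal}\big]\ge\frac{\binom{q+k-3}{k-2}}{\binom{q+k-2}{k-1}}=\frac{k-1}{q+k-2}. \tag{7}$$

*Normal approximation.* Take $t$ independent copies of a variable $X$ with mean 0 and variance 1, and divide their sum by $\sqrt t$. Its distribution function is within $O(\mathbb E|X|^3/\sqrt t)$ of the standard normal one. This holds uniformly, by the Berry–Esseen theorem, and also in $L^1$ (see Goldstein, 2010). The $L^1$ statement gives a coupling with a standard normal variable whose expected absolute error obeys the same bound.

*Gaussian smoothing* (see O'Donnell, 2014, chapter 11). Let $G,G'$ be independent standard Gaussian vectors. For bounded Lipschitz $f$ and $\tau>0$, put

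$$P_\tau f(Y)=\mathbb E f\big(e^{-\tau}Y+\sqrt{1-e^{-2\tau}}\,G'\big).$$

This function is smooth. If $W_t$ is the squared norm of the degree $t$ part of the Hermite expansion of $f$, then

$$\operatorname{Var}f(G)=\sum_{t\ge1}W_t,\qquad \mathbb E\|\nabla f(G)\|^2=\sum_{t\ge1} tW_t,\qquad \mathbb E\|\nabla P_\tau f(G)\|^2=\sum_{t\ge1} te^{-2t\tau}W_t.$$

For $t\ge1$ we have $1\le te^{-2t\tau}+2t\tau$ and $te^{-2t\tau}\le1/(2\tau)$. Hence

$$\operatorname{Var}f(G)\le\mathbb E\|\nabla P_\tau f(G)\|^2+2\tau\,\mathbb E\|\nabla f(G)\|^2, \tag{8}$$

$$\mathbb E\|\nabla P_\tau f(G)\|^2\le\frac{1}{2\tau}\,\mathbb E f(G)^2. \tag{9}$$

### 5.1 CONSTRUCTION OF THE METRIC SPACE

**Parameters** Put $q=k^2/\varepsilon$ and $T=C_1q^3$, where $C_1$ is a sufficiently large absolute integer. Set

$$\tau=T^{-6},\qquad m=\tau^{-5}=T^{30},\qquad r=T^{13}.$$

These choices give

$$\frac r{\sqrt m}=\frac{\tau m}{r^2}=T^{-2}. \tag{10}$$

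Let $\Phi$ be the Label Cover instance of the formula with $s=\tau^6$.

**Views and answers** A *view* $Q=(e_{ij})_{1\le i<j\le m}$ assigns a constraint of $\Phi$ to every pair of *positions*. Position $i$ receives the left end of $e_{ij}$, and position $j$ receives the right end. The *question* $Q_i$ is the list of the $m-1$ vertices received by $i$, indexed by the other positions.

An *answer* is an element of $A=\Sigma^{m-1}$, giving a symbol for each entry of a question. A tuple $(a_1,\dots,a_m)\in A^m$ is *consistent with $Q$* if, for all $i<j$, the entry of $a_i$ for $j$ and the entry of $a_j$ for $i$ together satisfy $e_{ij}$. We impose nothing further when a vertex is repeated. Each entry is involved in only one condition, so every view has a consistent tuple.

**Code vectors** We need unit vectors $\xi_a\in\mathbb R^d$, for $a\in A$, with

$$0\le\langle\xi_a,\xi_{a'}\rangle\le\tau^2/2\qquad(a\ne a'). \tag{11}$$

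We use the standard polynomial design (Nisan and Wigderson, 1994). Let $\ell=\lceil\log|A|\rceil$, and let $p$ be the least power of 4 with $p\ge2\ell/\tau^2$. Give the answers distinct polynomials of degree less than $\ell$ over $\mathbb F_p$. Let $\xi_a$ be $p^{-1/2}$ times the indicator vector of the graph of the polynomial of $a$. Two graphs share fewer than $\ell$ points, which gives (11). The vectors are rational, and $d=p^2=T^{O(1)}$.

**Tables** A *table* $Y=(Y_{ih})$ has rows $i\in[m]$ and columns $h\in[q]$, with each $Y_{ih}\in\mathbb R^d$. It has $D=mqd$ real coordinates, and we write $Y_i$ for its $i$th row. Each view defines a seminorm

$$\|Y\|_Q=\max_{h\in[q]}\ \max_{(a_1,\dots,a_m)\text{ consistent with }Q}\ \sum_{i=1}^m|\langle Y_{ih},\xi_{a_i}\rangle|. \tag{12}$$

Writing $\|Y\|_1$ for the sum of the absolute values of the coordinates, we have

$$\|Y\|_Q\le\sum_i\|Y_i\|\le\min\big(\sqrt m\,\|Y\|,\ \|Y\|_1\big). \tag{13}$$

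Let $M=mD$. A *random table* $Z$ has independent coordinates, each of which is the sum of $M^2$ independent uniform signs divided by $M$.

**The space** Let $\Omega$ be the finite set of pairs $\omega=(Q,Z)$, where $Q$ is a view and $Z$ is a possible value of a random table. Under the distribution $\mu$ on $\Omega$, the constraints $e_{ij}$ are independent and uniform, and $Z$ is an independent random table.

We join points of $\Omega$ in two ways.

1. $(Q,Z)$ and $(Q,Z')$ are joined by a link of length $\|Z-Z'\|_Q$.
2. $(Q,Z)$ and $(Q',Z)$ are joined by a link of length 2 if $Q_i=Q'_i$ for all but at most one position $i$.

Let $\rho$ be the shortest path distance. It may be zero or infinite between distinct points. A function on $\Omega$ is 1-Lipschitz for $\rho$ exactly when its change along every link is at most the length of that link.

### 5.2 LIPSCHITZ FUNCTIONS

**Lemma 2.** *Suppose that $\operatorname{val}(\Phi)=1$. There is a function $S$ of a view and a single column such that the scores $S_h(Q,Z)=S(Q,\text{column }h\text{ of }Z)$ are 1-Lipschitz on $\Omega$ and satisfy*

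$$\Pr_{\omega\sim\mu}\big[\,|S_h(\omega)-S_{h'}(\omega)|\le2r\text{ for some }h\ne h'\,\big]=O(q^2/T^2). \tag{14}$$

**Proof** Fix a satisfying assignment, and let $a(Q_i)$ be the answer that it gives to $Q_i$. These answers are consistent with $Q$. Write $\operatorname{clip}(t)=\max(-1,\min(1,t))$, and set

$$S_h(Q,Z)=\sum_{i=1}^m\operatorname{clip}\langle Z_{ih},\xi_{a(Q_i)}\rangle .$$

Along a link of the first kind, $S_h$ changes by at most $\|Z-Z'\|_Q$. Along a link of the second kind, at most one summand changes, and it does so by at most 2. Thus $S_h$ is 1-Lipschitz.

Now fix $Q$. The variables $X=\langle Z_{ih},\xi_{a(Q_i)}\rangle$ are independent over $(i,h)$. Each is a normalised sum of $pM^2$ signs, so it is symmetric, with $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. The Paley–Zygmund inequality gives $\Pr[X^2\ge1/2]\ge1/12$. Hence $\operatorname{clip}X$ has mean 0, variance at least $1/24$ and absolute value at most 1.

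By the Berry–Esseen theorem, $S_h$ lies in any given interval of length $4r$ with probability $O(r/\sqrt m)$. Scores of different columns are independent given $Q$. A union bound over pairs of columns, together with (10), gives (14). □

In this case each score has variance of order $m$ given the view. The next lemma shows that a formula which is not satisfiable admits no such function. It is the main step of the proof.

**Lemma 3.** *Suppose that $\operatorname{val}(\Phi)\le\tau^6$. Let $f:\Omega\to[0,m]$ be 1-Lipschitz. If $Q$ is a uniform view and $Z,Z'$ are independent random tables, then*

$$\mathbb E\big(f(Q,Z)-f(Q,Z')\big)^2=O(\tau m). \tag{15}$$

**Proof** We proceed in four steps.

*1. Passing to Gaussian tables.* For each view, extend $f$ to all real tables by

$$f_Q(Y)=\min\Big(m,\ \min_{Z:(Q,Z)\in\Omega}\big(f(Q,Z)+\|Y-Z\|_Q\big)\Big).$$

This agrees with $f$ on $\Omega$, takes values in $[0,m]$, and is 1-Lipschitz for $\|\cdot\|_Q$.

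Couple $Z$, coordinate by coordinate, with a standard Gaussian table $G$ so that $\mathbb E\|G-Z\|_1=O(D/M)=O(1/m)$. By (13), every view satisfies

$$\mathbb E\big(f_Q(G)-f(Q,Z)\big)^2\le m\,\mathbb E\|G-Z\|_1=O(1). \tag{16}$$

The left side of (15) equals $2\,\mathbb E_Q\operatorname{Var}_Zf(Q,Z)$, and so is at most $4\,\mathbb E_Q\operatorname{Var}_Gf_Q(G)+O(1)$.

Define the random table $g=\nabla P_\tau f_Q(G)$. By (13), $\|\nabla f_Q\|^2\le m$ almost everywhere. Inequality (8) then gives

$$\mathbb E_Q\operatorname{Var}_Gf_Q(G)\le\mathbb E\|g\|^2+2\tau m.$$

As $\tau m\ge1$, it remains to prove that $\mathbb E\|g\|^2=O(\tau m)$.

*2. A large gradient gives a consistent tuple.* The function $P_\tau f_Q$ is also 1-Lipschitz for $\|\cdot\|_Q$. Therefore $\langle g,Y\rangle\le\|Y\|_Q$ for every table $Y$.

First take $Y$ to be $g$ with all rows other than $i$ set to zero. This gives $\|g_i\|^2\le\|g_i\|$. So, for every view and every value of $G$,

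$$\|g_i\|\le1. \tag{17}$$

Next take $Y=g$. By (12), there are a column $h$ and a tuple $(a_1,\dots,a_m)$ consistent with $Q$ such that

$$\|g\|^2\le\sum_i|\langle g_{ih},\xi_{a_i}\rangle|.$$

Choose the first such column and tuple in a fixed order. Let $H$ be the set of positions whose summand is at least $2\tau$. Each summand is at most 1 by (17), so

$$\|g\|^2\le2\tau m+|H|. \tag{18}$$

*3. Lists that do not depend on the opposite end of a constraint.* For each position $j$, let $Q^{(j)}$ be the first view, in a fixed order, which asks the same questions as $Q$ at all positions other than $j$. It is a function of $(Q_i)_{i\ne j}$ alone. Put $g^{(j)}=\nabla P_\tau f_{Q^{(j)}}(G)$.

Links of the second kind give $|f(Q,Z)-f(Q^{(j)},Z)|\le2$. Applying (16) to both views, we get $\mathbb E(f_Q(G)-f_{Q^{(j)}}(G))^2=O(1)$. Inequality (9), applied to this difference, yields

$$\mathbb E\|g-g^{(j)}\|^2=O(1/\tau). \tag{19}$$

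For $i\ne j$ define the list

$$\Lambda_{ij}=\big\{a\in A:\ |\langle g^{(j)}_{ih'},\xi_a\rangle|\ge\tau\text{ for some }h'\in[q]\big\}.$$

These lists are short. Suppose that $t\ge1$ pairs $(h',a)$ meet the threshold. Regard each pair as the unit vector obtained by placing $\xi_a$ in column $h'$ of a row, and choose its sign to make its inner product with $g_i^{(j)}$ positive. By (11), the sum of these vectors has squared norm at most $t+t^2\tau^2/2$. Its inner product with $g_i^{(j)}$ is at least $t\tau$, and $\|g_i^{(j)}\|\le1$ by (17). Hence $t^2\tau^2\le t+t^2\tau^2/2$, and

$$|\Lambda_{ij}|\le2/\tau^2. \tag{20}$$

Say that a pair $i<j$ is *matched* if some answer in $\Lambda_{ij}$ and some answer in $\Lambda_{ji}$ together satisfy $e_{ij}$ in their corresponding entries.

Fix $G$ and all the constraints of $Q$ other than $e_{ij}$, which remains uniform. The list $\Lambda_{ij}$ is determined by $Q^{(j)}$, and so depends only on the left end of $e_{ij}$. Likewise $\Lambda_{ji}$ depends only on the right end. We have thus attached a list to every vertex that occurs in a constraint of $\Phi$.

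For each vertex, independently pick a uniform answer from its list, and assign the vertex the entry belonging to the pair $\{i,j\}$. If the list is empty, use any symbol. By (20), a constraint for which the pair is matched is satisfied with probability at least $\tau^4/4$. The expected fraction of satisfied constraints is at most $\operatorname{val}(\Phi)\le\tau^6$. Averaging over the fixed data, we obtain

$$\Pr[\,i<j\text{ is matched}\,]\le4\tau^2. \tag{21}$$

*4. Counting pairs.* Call an ordered pair $(i,j)$ of distinct positions *unstable* if $\|g_i-g_i^{(j)}\|>\tau$. For a given $j$, there are at most $\|g-g^{(j)}\|^2/\tau^2$ such $i$. By (19), the expected number of unstable pairs is $O(m/\tau^3)$. This is $O(\tau^2m^2)$, as $m=\tau^{-5}$.

Suppose that $i<j$ both lie in $H$, and that neither $(i,j)$ nor $(j,i)$ is unstable. Then $a_i\in\Lambda_{ij}$ and $a_j\in\Lambda_{ji}$. The tuple is consistent with $Q$, so the pair is matched. With (21), this gives

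$$\mathbb E\binom{|H|}{2}=O(\tau^2m^2).$$

By Jensen's inequality, $\mathbb E|H|\le1+O(\tau m)$. Now (18) gives $\mathbb E\|g\|^2=O(\tau m)$, as required. □

### 5.3 CONSTRUCTION OF THE NETWORK

A vector $b\in B_q$ divides the $q$ columns among the labels. Label 1 *owns* the first $b_1$ columns, label 2 owns the next $b_2$, and so on. With $\beta$ uniform in $B_{q-1}$, put

$$\nu(b)=\sum_{l\in\mathcal L}\Pr[\beta+\delta_l=b],\qquad\text{so that}\qquad\sum_{b\in B_q}\nu(b)=k.$$

**Base layer** There is a variable $x(\omega,b)$ for every $\omega\in\Omega$ and $b\in B_q$. We also write it as $x(Q,Z,b)$. Its unary cost for label $l$ is $\Delta(b_l=0)$.

**Ball cliques** For every $(\omega,b)$ there is a strict clique of weight $\mu(\omega)\nu(b)$ on

$$\{x(\omega',b):\rho(\omega,\omega')\le r\}.$$

These cliques have total weight $k$.

**Simplex cliques** Take $\omega=(Q,Z)$ and $\beta\in B_{q-1}$, and call the last column of $Z$ the *spare* column. For $l\in\mathcal L$, let $Z^l$ be obtained by moving the spare column to place $\beta_1+\dots+\beta_l+1$, keeping the other columns in order. There is a strict clique of weight $\mu(\omega)/|B_{q-1}|$ on

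$$\{x(Q,Z^l,\beta+\delta_l):l\in\mathcal L\}.$$

In the $l$th member, the spare column is owned by $l$. Every other column has the same owner in all $k$ members. These cliques have total weight 1.

**Lemma 4.** *If $\operatorname{val}(\Phi)=1$, then $E^*\le1/q+O(kq^2/T^2)$.*

**Proof** Use the scores of Lemma 2. Give $x(\omega,b)$ the least label that owns a column of highest score. This labelling has no unary cost.

Call $\omega$ *clear* if any two of its scores differ by more than $2r$. By (14), the cliques indexed by points that are not clear have total weight $O(kq^2/T^2)$.

Suppose that $\omega$ is clear. The scores are 1-Lipschitz, so the same column is strictly highest throughout the ball of radius $r$ about $\omega$. No ball clique at $\omega$ is split.

A score depends only on the view and the contents of its column, so moving a column preserves its score. A simplex clique at $\omega$ can therefore be split only if the spare column is strictly highest. The columns are exchangeable under $\mu$, so this event has probability at most $1/q$. □

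**Lemma 5.** *If $\operatorname{val}(\Phi)\le\tau^6$, then $E^*\ge\dfrac{k-1}{q+k-2}-O(k^2/T^2)$.*

**Proof** Consider any labelling of the base layer. If it pays a unary cost, its energy is at least 1 and we are done. Assume therefore that it pays none.

Let $\kappa_b$ be the probability, over $\omega\sim\mu$, that the ball clique at $(\omega,b)$ is split. The ball cliques cost $\sum_b\nu(b)\kappa_b$ in total.

Fix $b$. For each label $l$, define

$$f_l(\omega)=\min\Big(r,\ \min\{\rho(\omega,\omega'):x(\omega',b)\ne l\}\Big),$$

where the minimum of an empty set is infinite. This function is 1-Lipschitz, with values in $[0,r]\subseteq[0,m]$.

Suppose that the ball clique at $(\omega,b)$ is not split, that $x(\omega,b)=l$, and that $x(\omega',b)\ne l$. Then $f_l(\omega)=r$ and $f_l(\omega')=0$. By Lemma 3 and (10),

$$\begin{aligned}\Pr[x(Q,Z,b)\ne x(Q,Z',b)]&\le\kappa_b+\frac1{r^2}\sum_l\mathbb E\big(f_l(Q,Z)-f_l(Q,Z')\big)^2\\&\le\kappa_b+O(k/T^2).\end{aligned} \tag{22}$$

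Now draw $Q$, $Z$, $Z'$ and $\beta$ independently, and compare the two lists

$$\big(x(Q,Z^l,\beta+\delta_l)\big)_{l\in\mathcal L}\qquad\text{and}\qquad\big(x(Q,Z',\beta+\delta_l)\big)_{l\in\mathcal L}.$$

The total cost of the simplex cliques is the probability that the first list is not constant.

For fixed $Q$ and $Z'$, the map $b\mapsto x(Q,Z',b)$ meets the hypothesis of (7), because no unary cost is paid. So the second list is not constant with probability at least $(k-1)/(q+k-2)$.

Given $\beta$, the triple $(Q,Z^l,Z')$ has the same distribution as $(Q,Z,Z')$. By (22) and a union bound over $l$, the two lists differ with probability at most $\sum_b\nu(b)\kappa_b+O(k^2/T^2)$. The simplex cliques therefore cost at least

$$\frac{k-1}{q+k-2}-\sum_b\nu(b)\kappa_b-O(k^2/T^2).$$

Adding the cost of the ball cliques proves the lemma. □

**Proof of Theorem 2** Recall that $T=C_1q^3$ and $k\le q$. For a large enough absolute $C_1$, the error terms in Lemmas 4 and 5 are each at most $1/q^2$. Put $\theta=1/q+1/q^2$. A satisfiable formula gives $E^*\le\theta$. Otherwise,

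$$qE^*\ge\frac{(k-1)q}{q+k-2}-\frac1q\ge k-1-\frac{(k-1)(k-2)+1}{q}.$$

The last expression lies between $0$ and $k-1$. Dividing it by $q\theta=1+1/q$ lowers it by at most $(k-1)/q$. Hence

$$\frac{E^*}{\theta}\ge k-1-\frac{(k-1)^2+1}{q}>k-1-\varepsilon .$$

It remains to bound the running time. The numbers $q,T,m,d,D,M$ and $|\Sigma|$ are at most polynomial in $k/\varepsilon$. There are $n^{O(m^2\log T)}$ views, $(M^2+1)^D$ tables, and at most $k^q$ vectors $b$.

A seminorm (12) is evaluated exactly by enumerating at most $|\Sigma|^{m^2}$ tuples for each column. Link lengths are rational with common denominator $M\sqrt p$, so the balls can be found exactly by a shortest path computation. The clique weights are explicit rationals with $\operatorname{poly}(k/\varepsilon)\log n$ bits. The whole construction therefore takes time $n^{\operatorname{poly}(k/\varepsilon)}$. □

### 5.4 OPTIMALITY OF RANGE EXPANSION

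**Corollary 1.** *There is an absolute rational constant $c_0>0$ such that the following holds for every fixed rational $\gamma\in(0,c_0]$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, no quasi-polynomial time algorithm has bound $k-1-1/k$ on two-layer AHNs with $N$ variables and $k=\lfloor(\log N)^\gamma\rfloor\ge3$ labels.*

**Proof** Take the constant $C$ of Theorem 2 to be a positive integer, and let $c_0=1/(2C+1)$. Given a formula of size $n\ge8$, apply the theorem with $k=\lceil\log n\rceil$ and $\varepsilon=1/k$. The network has at most $n^{k^{2C}}\le2^{k^{2C+1}}$ variables.

Add isolated base variables of zero cost until $N=2^{\lceil k^{1/\gamma}\rceil}$. Then $\lfloor(\log N)^\gamma\rfloor=k$, and $N$ is quasi-polynomial in $n$.

An algorithm with the stated bound returns a labelling of energy at most $(k-1-1/k)\theta$ exactly when the formula is satisfiable. This decides 3SAT in quasi-polynomial time. □

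Theorem 1 achieves $k-1$ on the same networks. The corollary also excludes every bound of the form $(\log N)^{o(1)}$ for AHNs in general, under the same assumption.

**Restricted hierarchies** The ball cliques are large and overlap heavily. The overlap can be removed. At the price of extra layers, so can the large number of children.

**Corollary 2.** *After adjusting $C$ and $c_0$, the gap of Theorem 2 and the hardness of Corollary 1 hold for each of the following classes, with Potts terms allowed in the base layer:*

1. *two-layer networks whose cliques are pairwise disjoint;*
2. *networks of depth $O(\log N)$ in which every variable has at most one parent and at most two children.*

**Proof** Both $\theta$ and $(k-1)\theta$ are less than 1. It is enough to give transformations that increase the size polynomially and preserve $\min(1,E^*)$.

For the first class, replace each base variable by one copy for every clique that contains it. Give each copy the original unary costs, and join the copies by Potts edges of weight 1. A labelling of energy less than 1 pays no base unary cost and gives all copies the same label. It corresponds to a labelling of the original network with the same energy, and conversely.

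For the second class, further replace the auxiliary variable of each clique by a layered tree of logarithmic depth. Its leaves are the members of the clique, and each internal node has one or two children. The root pays the weight of the clique for $L_F$. All other auxiliary unary costs are zero, and all arcs of the tree have weight 1.

A labelling of energy less than 1 cuts none of these arcs, so the root must be free whenever the clique is split. Conversely, an unsplit clique costs nothing if its label is copied up the tree. A split clique costs exactly its weight if all internal nodes are made free. □

## 6 CONCLUSION

For associative hierarchical networks with non-negative costs and the within-layer terms of section 3, the bound of range expansion is $k-1$. It does not depend on the depth or on the size of the cliques, but it must grow with the number of labels. Unless NP has quasi-polynomial time algorithms, this growth cannot be avoided by any efficient method, even for two layers, when $k$ is a sufficiently small power of $\log N$.

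We have not optimised that power, and our proof does not determine how large $k$ can be while $k-1$ remains the best possible bound. The hard networks also use non-uniform clique weights and have no image geometry, so our lower bound does not rule out better guarantees that exploit such structure.
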